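\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\renewcommand{\S}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\del}{\mathrm{del}}
\newcommand{\alt}{\mathrm{alt}}
\newcommand{\Sub}{\operatorname{Sub}}
\newcommand{\Cyc}{\operatorname{Cyc}}
\newcommand{\eps}{\varepsilon}

\title{On the Constant Term in the Minimum Synthesis Time of Single-Deletion Correcting Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data are written into DNA by growing many strands along a common reference sequence, at a cost of one machine cycle per reference symbol. For fixed $q\geq3$, $R\in(0,1)$, and $A>0$, Li, Yu, and Ge determined the minimum synthesis time of a $q$-ary single-deletion correcting code of length $n$ and size $\lfloor Aq^{Rn}\rfloor$ up to an unspecified bounded term. We study this term. For the alternating reference, we determine it exactly, apart from an $o(1)$ error inside a ceiling, at every rate up to a threshold $R_q^*$, where $R_4^*>0.926$ and $R_q^*\to1$ as $q\to\infty$. At these rates, our codes have asymptotically maximum size among the single-deletion correcting codes that this reference can synthesize. For arbitrary references and all rates, we place the minimum time, before rounding, in an explicit interval. For fixed $R$ and all sufficiently large $q$, the interval has length at most $1+e^{-q^{1-R}}$, whereas the earlier argument leaves a gap of order at least $q^R\ln q$. For $q=4$, the length is below one cycle when $R\leq0.64$ and below two cycles when $R\leq0.926$. We also show that the alternating reference, which is optimal for unrestricted codes, need not be optimal for single-deletion correction. For fixed $R$ and large $q$, it exceeds the minimum by $(1+o(1))(1-R)e^{-1}q^R\ln q$ cycles at all sufficiently large lengths.
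\end{abstract}

\section{Introduction}

Synthesis accounts for much of the cost of storing data in DNA. In array-based synthesis, a machine reads a reference sequence one symbol per cycle and attaches that symbol to any chosen set of strands. The strands it can produce are thus the subsequences of the reference, and the length of the reference measures the time spent. Deletions are among the most frequent errors in this process, so it is natural to ask how many cycles their correction costs.

Without error correction, the best reference is known. Hirschberg and R\'egnier \cite{HR} proved that the alternating sequence has the most subsequences of every length. Lenz et al.\ \cite{Lenz} used this fact to find the maximum information per cycle, and precise asymptotic counts were obtained in \cite{LMRS}. References for a given pool of random strands were studied by Makarychev et al.\ \cite{Mak} and by Elishco and Huleihel \cite{EH}.

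For deletion correction, Chrisnata et al.\ \cite{CKP} worked with the alternating reference and intersected its set of subsequences with a Tenengolts code \cite{Ten}. Over an alphabet of size $q$, this method retains a fraction $1/(qn)$ of the subsequences of length $n$. Lu et al.\ \cite{Lu} treated deletions caused by failed cycles. Recently, Li, Yu, and Ge \cite{LYG} introduced the minimum time $\tau_q^{\del}(n,M)$, taken over all references, that is needed to synthesize a single-deletion correcting code of length $n$ and size $M$. For fixed $q\geq3$, $R\in(0,1)$, and $A>0$, and for $M_n=\lfloor Aq^{Rn}\rfloor$, they proved that
\begin{align}
\tau_q^{\del}(n,M_n)=\gamma n+\frac{3}{2\lambda}\ln n+O_{q,R,A}(1),
\label{eq:lyg}
\end{align}
where $\gamma$ and $\lambda$ depend on $q$ and $R$ and are recalled in Section \ref{subsec:tools}. Their upper bound uses the alternating reference with differential VT codes \cite{NCS}, and their lower bound is a sphere-packing argument. To our knowledge, \eqref{eq:lyg} is the best estimate available.

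The last term in \eqref{eq:lyg} reflects the constant factor in the size of an optimal code. Without a synthesis constraint, the construction in \cite{Ten} and the upper bound in \cite{KK} differ asymptotically by a factor $q/(q-1)$. We show that the corresponding gap under the alternating reference can be closed over a wide range of rates, and that other references can do better. Our results are as follows.

\begin{enumerate}
\item[(i)] For the alternating reference and every rate with $\gamma\leq q/2$, we find the size of an optimal code up to a factor $1+o(1)$. This gives the minimum time in the form $\lceil\xi+o(1)\rceil$ with $\xi$ explicit. For $q=4$, the condition covers all $R\leq0.926$.

\item[(ii)] For arbitrary references and every $R\in(0,1)$, we bound the last term of \eqref{eq:lyg}, before rounding, between two explicit constants. For fixed $R$ and sufficiently large $q$, they differ by at most $1+e^{-q^{1-R}}$. For fixed $q$, their difference tends to zero with $R$. For $q=4$ and large $n$, the bounds leave at most two possible values of $\tau_4^{\del}(n,M_n)$ when $R\leq0.64$, and at most three when $R\leq0.926$.

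\item[(iii)] For fixed $R$ and large $q$, a reference obtained by cutting a bounded number of blocks out of the alternating sequence saves $(1+o(1))(1-R)e^{-1}q^R\ln q$ cycles over the best code for the alternating reference. For $q=4$ and $R\leq0.64$, there is a strict saving for infinitely many $n$.
\end{enumerate}

Our checksum is essentially that of Tenengolts \cite{Ten}, in the differential form of Nguyen et al.\ \cite{NCS}. Keeping every second layer of sequences and reducing the modulus within a layer is an idea of Cullina et al.\ \cite{CKK}, who applied it to the Hamming weight of binary sequences. We apply it to synthesis time, where the layer sizes decay geometrically. Our converse bounds use Levenshtein's method of discarding atypical codewords before packing \cite{Lev}. The new ingredients are a packing argument restricted to odd layers, the use of cuts in the reference to locate a deletion, and a stability lemma that handles arbitrary references.

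Section \ref{sec:pre} sets up the problem and collects the basic tools. Section \ref{sec:main} states the results, Section \ref{sec:proof} proves them, and Section \ref{sec:con} lists the cases that remain open.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $\Sigma_q=\{0,\ldots,q-1\}$, $[a,b]=\{a,\ldots,b\}$, and $[b]=[1,b]$. For a reference $\S=s_1\cdots s_T\in\Sigma_q^T$, the set of its distinct subsequences of length $n$ is $\Sub_n(\S)$. The \emph{alternating reference} $\A_{q,T}$ has $s_t=(t-1)\bmod q$, and $L_q(n,T)\triangleq\lvert\Sub_n(\A_{q,T})\rvert$.

A code $\C\subseteq\Sigma_q^n$ is \emph{single-deletion correcting} if no two distinct codewords share a subsequence of length $n-1$. We use three standard facts.
\begin{itemize}
\item Two single deletions from a sequence give the same result if and only if they occur in the same run, that is, in the same maximal constant substring \cite{Lev}.
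\item No two distinct codewords of a single-deletion correcting code share a supersequence of length $n+1$ \cite{Lev}.
\item The set $\Sigma_q^n$ can be partitioned into $qn$ single-deletion correcting codes \cite{Ten}.
\end{itemize}

\subsection{Problem Formulation}

\begin{definition}
Let $B(n,\S)$ be the maximum size of a single-deletion correcting code contained in $\Sub_n(\S)$. Define
\begin{align*}
\tau_q^{\del}(n,M)&\triangleq\min\{T:B(n,\S)\geq M\text{ for some }\S\in\Sigma_q^T\},\\
\tau_q^{\alt}(n,M)&\triangleq\min\{T:B(n,\A_{q,T})\geq M\}.
\end{align*}
\end{definition}

The first quantity is the one studied in \cite{LYG}. Throughout, $q\geq3$, $R\in(0,1)$, and $A>0$ are fixed, and $M_n\triangleq\lfloor Aq^{Rn}\rfloor$. Unless stated otherwise, asymptotic notation refers to $n\to\infty$, and implied constants may depend on the fixed parameters. A limit in $q$ or $R$ is always taken after the limit in $n$.

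\subsection{Tools and Basic Results}\label{subsec:tools}

\subsubsection{Cycles, Levels, and Two Types of Deletion}

For $\bm x\in\Sigma_q^n$, set $t_0=0$ and let $t_i$ be the least integer greater than $t_{i-1}$ with $t_i\equiv x_i+1\pmod q$. Thus, $t_i$ is the cycle in which the alternating reference produces $x_i$. The set $\Cyc(\bm x)\triangleq\{t_1,\ldots,t_n\}$ determines $\bm x$. The \emph{intervals} $w_i\triangleq t_i-t_{i-1}$ give a bijection from $\Sigma_q^n$ to $[q]^n$, so, as in \cite{Lenz},
\begin{align}
L_q(n,T)=\lvert\{\bm w\in[q]^n:w_1+\cdots+w_n\leq T\}\rvert.
\label{eq:L}
\end{align}

Fix an integer $H$, called the \emph{horizon}. Let $t_{n+1}$ be the least integer greater than $t_n$ that is congruent to $H$ modulo $q$, and put $w_{n+1}\triangleq t_{n+1}-t_n\in[q]$. The \emph{level} of $\bm x$ is the integer $(H-t_{n+1})/q$. It is at least $\ell$ exactly when $t_n\leq H-1-\ell q$. Sequences of length $n-1$ are assigned levels in the same way, with the same horizon. Finally, define
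\begin{align*}
f(\bm x)\triangleq\sum_{i=1}^nt_i,\qquad u_i\triangleq qi-t_i.
\end{align*}
The deletion of $x_i$ is of \emph{type I} if $w_i+w_{i+1}\leq q$, and of \emph{type II} otherwise.

\begin{lemma}\label{lem:types}
Let $\bm y$ be obtained from $\bm x\in\Sigma_q^n$ by deleting $x_i$.
\begin{enumerate}
\item[(i)] For a deletion of type I, the level is unchanged and $f(\bm x)-f(\bm y)=t_i$. The pair $(\bm y,t_i)$ determines $\bm x$.
\item[(ii)] For a deletion of type II, the level increases by one,
\begin{align}
\Cyc(\bm y)=\{t_1,\ldots,t_{i-1}\}\cup\{t_{i+1}-q,\ldots,t_n-q\},
\label{eq:shift}
\end{align}
and $f(\bm x)-f(\bm y)=qn-u_i$. The pair $(\bm y,u_i)$ determines $\bm x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first $i-1$ cycles are unaffected. The next one is the least integer greater than $t_{i-1}$ that is congruent to $t_{i+1}$ modulo $q$. Since $w_i+w_{i+1}\leq2q$, it equals $t_{i+1}$ for type I and $t_{i+1}-q$ for type II. All later intervals are unchanged. This gives the statements about levels, equation \eqref{eq:shift}, and, for type I, the identity $\Cyc(\bm y)=\Cyc(\bm x)\setminus\{t_i\}$. Part (i) follows.

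For type II, \eqref{eq:shift} gives $f(\bm x)-f(\bm y)=t_i+q(n-i)=qn-u_i$. It also shows that the $u$-values of $\bm y$ are $u_1,\ldots,u_{i-1},u_{i+1},\ldots,u_n$. Because $u_1\leq\cdots\leq u_n$, we recover the $u$-values of $\bm x$, and hence $\bm x$, by adjoining $u_i$ and sorting.
\end{proof}

\subsubsection{Counting with the Tilted Distribution}

For $z\in(0,1)$, define
\begin{align*}
\Lambda\triangleq\sum_{j=1}^qz^j,\qquad p_j\triangleq\frac{z^j}{\Lambda},\qquad
\gamma\triangleq\sum_{j=1}^qjp_j,\qquad v\triangleq\sum_{j=1}^q(j-\gamma)^2p_j,\qquad\lambda\triangleq\ln\frac1z.
\end{align*}
With respect to $\ln z$, the derivatives of $\gamma$ and of $\ln(\Lambda z^{-\gamma})$ are $v$ and $\lambda v$, both positive. As $z$ runs from $0$ to $1$, the quantity $\gamma$ therefore increases from $1$ to $(q+1)/2$, and $\Lambda z^{-\gamma}$ increases from $1$ to $q$. From now on, $z$ is the unique solution of
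\begin{align}
\Lambda z^{-\gamma}=q^R.
\label{eq:z}
\end{align}
In the notation of \cite{LYG}, $\gamma=\gamma_{q,R}$ and $\lambda=\lvert\theta_{q,R}\rvert$. Let $U_1,U_2,\ldots$ be independent with $\Prob\{U_i=j\}=p_j$, and put $Y_h\triangleq U_1+\cdots+U_h$.

Part (i) of the next lemma is a known estimate; see \cite{LMRS,LYG}.

\begin{lemma}\label{lem:count}
Let $T=\gamma n+o(\sqrt n)$ be an integer, write $L\triangleq L_q(n,T)$, and fix integers $d,d'$.
\begin{enumerate}
\item[(i)] We have
\begin{align*}
L=(1+o(1))\frac{\Lambda^nz^{-T}}{(1-z)\sqrt{2\pi vn}},\qquad
L_q(n+d,T+d')=(1+o(1))\Lambda^dz^{-d'}L.
\end{align*}
\item[(ii)] With horizon $T+1$, the proportions of sequences in $\Sub_n(\A_{q,T})$ of even and of odd level tend to $1/(1+z^q)$ and $z^q/(1+z^q)$, respectively.
\item[(iii)] Fix $b\geq1$ and $\phi:[q]^b\to\mathbb R$. All but $o(L/n)$ of the vectors $\bm w\in[q]^{n+d}$ with sum at most $T+d'$ satisfy
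\begin{align}
\Bigl\lvert\sum_{i=1}^h\phi(w_i,\ldots,w_{i+b-1})-h\,\E[\phi(U_1,\ldots,U_b)]\Bigr\rvert\leq n^{2/3}
\quad\text{for all }h\leq n+d-b+1.
\label{eq:typ}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
A vector in $[q]^n$ with sum $t$ has probability $z^t\Lambda^{-n}$ under $(U_1,\ldots,U_n)$. By \eqref{eq:L},
\begin{align*}
L=\Lambda^nz^{-T}\sum_{s\geq0}z^s\,\Prob\{Y_n=T-s\}.
\end{align*}
The local limit theorem \cite[Chapter VII]{Petrov} states that $\sqrt{2\pi vn}\,\Prob\{Y_n=t\}-e^{-(t-\gamma n)^2/(2vn)}\to0$ uniformly in the integer $t$. Dominated convergence gives the first formula in (i). Applying that formula to $(n+d,T+d')$ gives the second.

For fixed $\ell\geq0$, the proportion of sequences of level at least $\ell$ is $L_q(n,T-\ell q)/L$, which tends to $z^{\ell q}$. The level thus converges in distribution to the geometric law with masses $(1-z^q)z^{\ell q}$, which proves (ii).

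For (iii), changing one coordinate changes each sum in \eqref{eq:typ} by at most $2b\max\lvert\phi\rvert$. The bounded differences inequality \cite{McD} states that a function of $N$ independent variables, each of which affects it by at most $c$, deviates from its mean by more than $s$ with probability at most $2e^{-2s^2/(Nc^2)}$. Hence $(U_1,\ldots,U_{n+d})$ violates \eqref{eq:typ} with probability $e^{-\Omega(n^{1/3})}$. Each vector under consideration has probability at least $z^{T+d'}\Lambda^{-n-d}$. By (i), the number of violating vectors is at most $L\sqrt n\,e^{-\Omega(n^{1/3})}=o(L/n)$.
\end{proof}

\subsubsection{From Code Size to Synthesis Time}

For $K>0$, define
\begin{align}
\xi_n(K)\triangleq\gamma n+\frac3{2\lambda}\ln n+\frac1\lambda\ln\Bigl(KA(1-z)\sqrt{2\pi v}\Bigr).
\label{eq:xi}
\end{align}

\begin{lemma}\label{lem:inv}
Let $N(n,T)$ be nondecreasing in $T$, let $\tau_n\triangleq\min\{T:N(n,T)\geq M_n\}$, and fix $K,\eps>0$.
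\begin{enumerate}
\item[(i)] If $N(n,T)\leq(1+o(1))L_q(n,T)/(Kn)$ whenever $T=\gamma n+o(\sqrt n)$, then $\tau_n\geq\lceil\xi_n(K)-\eps\rceil$ for large $n$.
\item[(ii)] If $N(n,T)\geq(1-o(1))L_q(n,T)/(Kn)$ whenever $T=\gamma n+o(\sqrt n)$, then $\tau_n\leq\lceil\xi_n(K)+\eps\rceil$ for large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $T=\xi_n(K)+s$ with $s=O(1)$, then \eqref{eq:z} and Lemma \ref{lem:count}(i) give $L_q(n,T)/(Kn)=(1+o(1))e^{\lambda s}M_n$. For (i), take $T=\lceil\xi_n(K)-\eps\rceil-1$, so that $s<-\eps$. For (ii), take $T=\lceil\xi_n(K)+\eps\rceil$, so that $s\geq\eps$.
\end{proof}

\section{Main Results}\label{sec:main}

All our bounds are expressed through \eqref{eq:xi}. They share the first two terms of \eqref{eq:lyg} and differ only in the constant $K$.

\subsection{Codes for the Alternating Reference}

Let $R_q^*$ be the rate at which $\gamma=q/2$, so that $R\leq R_q^*$ if and only if $\gamma\leq q/2$. The corresponding values of $z$ solve $3z^2+z=1$ for $q=3$ and $2z^3+z^2=1$ for $q=4$. They give $R_3^*=0.820\ldots$ and $R_4^*=0.9261\ldots$. By Lemma \ref{lem:largeq} below, $R_q^*\to1$ as $q\to\infty$. Define
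\begin{align*}
K^{\alt}\triangleq(1+z^q)(q-\gamma).
\end{align*}

\begin{theorem}\label{thm:alt}
Let $q\geq3$ and $0<R\leq R_q^*$. For integers $T=\gamma n+o(\sqrt n)$,
\begin{align*}
B(n,\A_{q,T})=(1+o(1))\frac{L_q(n,T)}{(1+z^q)(q-\gamma)n}.
\end{align*}
Consequently, for every $\eps>0$ and all sufficiently large $n$,
\begin{align*}
\lceil\xi_n(K^{\alt})-\eps\rceil\leq\tau_q^{\alt}(n,M_n)\leq\lceil\xi_n(K^{\alt})+\eps\rceil.
\end{align*}
\end{theorem}

In this range of rates, $\tau_q^{\alt}(n,M_n)=\lceil\xi_n(K^{\alt})\rceil$ for every large $n$ at which $\xi_n(K^{\alt})$ is farther than $\eps$ from an integer.

\subsection{Codes for Arbitrary References}

For $m,k\in[q-1]$, put
\begin{align*}
\beta_k\triangleq\frac{1-z^k}{\gamma}\sum_{j=1}^{q-k}jp_j,\qquad
K_{m,k}\triangleq\frac{1+z^q}{\beta_k^{\,m-1}}\max\Bigl\{\gamma,\frac{q-\gamma}m\Bigr\}.
\end{align*}
The constant $K_{m,k}$ belongs to a reference made by cutting $m-1$ blocks of length $k$ out of the alternating sequence. In particular, $K_{1,k}=K^{\alt}$ when $R\leq R_q^*$. Define
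\begin{align*}
K^-\triangleq\max\Bigl\{\Lambda-z^q,\frac{\gamma-1}\Lambda\Bigr\},\qquad
K^+\triangleq\min\Bigl\{q,\min_{m,k\in[q-1]}K_{m,k}\Bigr\},\qquad
\Delta\triangleq\frac1\lambda\ln\frac{K^+}{K^-}.
\end{align*}
The difference $\Delta=\xi_n(K^+)-\xi_n(K^-)$ depends only on $q$ and $R$.

\begin{theorem}\label{thm:main}
Let $q\geq3$, $R\in(0,1)$, and $A>0$. For every $\eps>0$ and all sufficiently large $n$,
\begin{align}
\lceil\xi_n(K^-)-\eps\rceil\leq\tau_q^{\del}(n,M_n)\leq\lceil\xi_n(K^+)+\eps\rceil.
\label{eq:main}
\end{align}
The difference $\Delta$ satisfies the following bounds.
\begin{enumerate}
\item[(i)] If $q^2z^{\lfloor q/2\rfloor}\leq1$, then $\Delta\leq1+q^3z^{\lfloor q/2\rfloor}$. For each fixed $R$ and all sufficiently large $q$, we have $\Delta\leq1+e^{-q^{1-R}}$.
\item[(ii)] For each fixed $q$, as $R\to0$, we have $K^-\to1$, $K^+\to1$, and $\Delta\to0$.
\item[(iii)] For $q=4$, we have $\Delta<1$ if $R\leq0.64$, and $\Delta<2$ if $R\leq R_4^*$.
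\end{enumerate}
\end{theorem}

For small $\eps$, inequality \eqref{eq:main} allows at most two consecutive values when $\Delta<1$, and at most three when $\Delta<2$. Table \ref{tab:four} lists the constants at several quaternary rates.

For comparison, tracking the constants in the proof of \eqref{eq:lyg} gives the upper bound with $K=q$ and the lower bound with some $K<\Lambda$. Those bounds are more than $\lambda^{-1}\ln(q/\Lambda)$ cycles apart. By Lemma \ref{lem:largeq}, this is $(1+o(1))(1-R)e^{-1}q^R\ln q$ for fixed $R$ and $q\to\infty$.

\begin{table}[t]
\caption{Rounded values of the constants for $q=4$. The constructions in \cite{CKP,LYG} correspond to $K=4$.}
\label{tab:four}
\centering
\begin{tabular}{ccccccc}
\toprule
$z$ & $R$ & $\gamma$ & $K^-$ & $K^+$ & $K^{\alt}$ & $\Delta$\\
\midrule
$1/5$ & $0.443$ & $1.244$ & $0.976$ & $1.594$ & $2.761$ & $0.30$\\
$1/3$ & $0.640$ & $1.450$ & $0.911$ & $2.128$ & $2.581$ & $0.77$\\
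$1/2$ & $0.820$ & $1.733$ & $0.875$ & $2.408$ & $2.408$ & $1.46$\\
$0.6573$ & $0.926$ & $2.000$ & $1.373$ & $2.373$ & $2.373$ & $1.30$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Cost of Using the Alternating Reference}

Together, the two theorems show that error correction affects the choice of reference.

\begin{corollary}\label{cor:sep}
The following results hold for every $A>0$.
\begin{enumerate}
\item[(i)] Fix $R\in(0,1)$. As $q\to\infty$, both the limit inferior and the limit superior in $n$ of $\tau_q^{\alt}(n,M_n)-\tau_q^{\del}(n,M_n)$ equal
\begin{align*}
(1+o(1))\frac{1-R}{e}\,q^R\ln q.
\end{align*}
\item[(ii)] Suppose that $q\geq3$ and $R$ is sufficiently small in terms of $q$, or that $q=4$ and $R\leq0.64$. Then $K^+<K^{\alt}$, and $\tau_q^{\del}(n,M_n)<\tau_q^{\alt}(n,M_n)$ for infinitely many $n$.
\end{enumerate}
\end{corollary}

\section{Proofs of the Main Results}\label{sec:proof}

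In this section, $T=\gamma n+o(\sqrt n)$ is an integer and $L\triangleq L_q(n,T)$.

\subsection{Proof of Theorem \ref{thm:alt}}

We begin with a construction that serves both theorems. By Lemma \ref{lem:types}, the change in $f$ ranges over about $\gamma n$ values for type I and about $(q-\gamma)n$ values for type II. If only even levels are used, the received sequence reveals the type, so the modulus needs to cover only the larger range. Cuts in the reference then divide the second range into $m$ distinguishable parts.

\begin{lemma}\label{lem:con}
Fix $m,k\in[q-1]$. There is a reference $\S\in\Sigma_q^T$ with
\begin{align*}
B(n,\S)\geq(1-o(1))\frac{L}{K_{m,k}\,n}.
\end{align*}
For $m=1$, one may take $\S=\A_{q,T}$.
\end{lemma}

\begin{proof}
Use the horizon $H\triangleq T+1+(m-1)k$. We say that $\bm x$ \emph{fits} an integer $r$ if
\begin{align*}
\Cyc(\bm x)\cap[r+1,r+k]=\varnothing
\quad\text{and}\quad
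\Cyc(\bm x)\cap[r+q+1,r+q+k]\neq\varnothing.
\end{align*}

\emph{Step 1: the frequency of fitting positions.}
For $i\leq n-q$, consider the integers $r\in[t_{i-1},t_i-1]$ that $\bm x$ fits. The first condition is equivalent to $r+k<t_i$. When it holds, $r+q+k<t_i+q\leq t_{i+q}$. The number of these integers is therefore a fixed function $\phi(w_i,\ldots,w_{i+q})$. We claim that
\begin{align}
\E[\phi(U_1,\ldots,U_{q+1})]\geq\gamma z^k\beta_k.
\label{eq:phi}
\end{align}

Condition on $U_1=j>k$, and fix one of the $j-k$ integers $r\in[0,j-k-1]$. Since $Y_1\leq r+q$, there is a last index $h\geq1$ with $Y_h\leq r+q$. Condition further on $h$ and on $U_1,\ldots,U_h$, and put $a\triangleq r+q-Y_h$. The only resulting constraint on $U_{h+1}$ is $U_{h+1}>a$. The partial sums miss $[r+q+1,r+q+k]$ exactly when $U_{h+1}>a+k$. This has conditional probability at most $z^k$, because $p_{s+k}=z^kp_s$ for $s\in[q-k]$. Hence
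\begin{align*}
\E[\phi(U_1,\ldots,U_{q+1})]\geq(1-z^k)\sum_{j=k+1}^q(j-k)p_j=(1-z^k)z^k\sum_{j=1}^{q-k}jp_j,
\end{align*}
which is \eqref{eq:phi}.

\emph{Step 2: the reference.}
Let $\mathcal X$ consist of the sequences in $\Sub_n(\A_{q,H-1})$ that have even level and whose intervals satisfy \eqref{eq:typ} both for $\phi$ and for the identity function on $[q]$. In particular,
\begin{align}
\lvert t_i-\gamma i\rvert\leq n^{2/3}\quad\text{for all }\bm x\in\mathcal X\text{ and }i\in[n].
\label{eq:lin}
\end{align}
By Lemma \ref{lem:count},
\begin{align*}
\lvert\mathcal X\rvert=(1+o(1))\frac{z^{-(m-1)k}L}{1+z^q}.
\end{align*}

For $j\in[m-1]$, let $J_j$ be the set of integers within distance $n^{3/4}$ of $jH/m$. If $\bm x\in\mathcal X$, then by \eqref{eq:lin} the indices $i$ with $[t_{i-1},t_i-1]\subseteq J_j$ form an interval of length $\lvert J_j\rvert/\gamma+O(n^{2/3})$. For large $n$, this interval lies in $[n-q]$. By \eqref{eq:typ} and \eqref{eq:phi}, the sequence $\bm x$ fits at least $(z^k\beta_k-o(1))\lvert J_j\rvert$ elements of $J_j$, uniformly over $\mathcal X$.

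Choose $r_j\in J_j$ uniformly and independently. Each $\bm x\in\mathcal X$ fits all of $r_1,\ldots,r_{m-1}$ with probability at least $(z^k\beta_k-o(1))^{m-1}$. We can thus fix a choice for which the set $\mathcal X'$ of such sequences satisfies
\begin{align}
\lvert\mathcal X'\rvert\geq(1-o(1))\frac{\beta_k^{\,m-1}L}{1+z^q}.
\label{eq:Xp}
\end{align}
Put $W_j\triangleq[r_j+1,r_j+k]$. For large $n$, these are disjoint subsets of $[H-1]$. Let $\S$ be obtained from $\A_{q,H-1}$ by removing the positions in $W_1\cup\cdots\cup W_{m-1}$. It has length $T$. For $\bm x\in\mathcal X'$, the set $\Cyc(\bm x)$ avoids every removed position, so $\mathcal X'\subseteq\Sub_n(\S)$. When $m=1$, nothing is removed.

\emph{Step 3: the code.}
Set
\begin{align*}
Q\triangleq\Bigl\lceil n\max\Bigl\{\gamma,\frac{q-\gamma}m\Bigr\}+n^{4/5}\Bigr\rceil,
\end{align*}
and let $\C$ be a largest subset of $\mathcal X'$ on which $f$ is constant modulo $Q$. By \eqref{eq:Xp}, it has the required size. Suppose that $\bm y$ arises both by deleting $x_i$ from $\bm x\in\C$ and by deleting $x'_{i'}$ from $\bm x'\in\C$. Primes denote quantities belonging to $\bm x'$. Both codewords have even level. By Lemma \ref{lem:types}, both deletions are of type I if $\bm y$ has even level, and both are of type II otherwise.

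For type I, we obtain $t_i\equiv t'_{i'}\pmod Q$. Both numbers lie in $[H-1]$, and $H\leq Q$ for large $n$. They are therefore equal, and $\bm x=\bm x'$.

For type II, we obtain $u_i\equiv u'_{i'}\pmod Q$. Since $\Cyc(\bm x)$ avoids $W_j$, equation \eqref{eq:shift} shows that $\Cyc(\bm y)$ meets $W_j$ if and only if some $t_h$ with $i<h\leq n$ lies in $W_j+q$. As $\Cyc(\bm x)$ does meet $W_j+q$, it follows that
\begin{align*}
\Cyc(\bm y)\cap W_j=\varnothing&\ \Longrightarrow\ t_i>r_j+q,\\
\Cyc(\bm y)\cap W_j\neq\varnothing&\ \Longrightarrow\ t_i<r_j+q+k.
\end{align*}
Put $r_0\triangleq0$ and $r_m\triangleq H$. Let $j$ be the largest index in $[m-1]$ with $\Cyc(\bm y)\cap W_j=\varnothing$, or let $j=0$ if there is none. Then $r_j<t_i<r_{j+1}+2q$. The index $j$ depends only on $\bm y$, so the same inequalities hold for $t'_{i'}$. Thus, $\lvert t_i-t'_{i'}\rvert\leq\gamma n/m+O(n^{3/4})$. By \eqref{eq:lin}, $u_i=(q-\gamma)t_i/\gamma+O(n^{2/3})$, and similarly for $u'_{i'}$. Consequently, for large $n$,
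\begin{align*}
\lvert u_i-u'_{i'}\rvert\leq\frac{(q-\gamma)n}m+O(n^{3/4})<Q.
\end{align*}
Hence $u_i=u'_{i'}$, and Lemma \ref{lem:types}(ii) gives $\bm x=\bm x'$.
\end{proof}

For the converse, we count only the subsequences of odd level. The next lemma holds at every rate.

\begin{lemma}\label{lem:altup}
We have $B(n,\A_{q,T})\leq(1+o(1))L/(K^{\alt}n)$.
\end{lemma}

\begin{proof}
Use the horizon $T+1$. If $i<n$ and $w_{i+1}<q$, then $x_i$ is the last symbol of a run. Deletions at different such indices give different subsequences. For $j\in[q]$, there are $j-1$ pairs in $[q]^2$ with sum $j$, and there are $q-j$ pairs with sum $q+j$ and second entry less than $q$. Therefore,
\begin{align*}
\alpha_1&\triangleq\Prob\{U_1+U_2\leq q\}=\Lambda^{-2}\sum_{j=1}^q(j-1)z^j,\\
\alpha_2&\triangleq\Prob\{U_1+U_2>q,\ U_2<q\}=\Lambda^{-2}\sum_{j=1}^q(q-j)z^{q+j}=\frac{z^q(q-\gamma)}\Lambda.
\end{align*}
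Replacing $j$ by $q+1-j$ gives $\alpha_2=\Lambda^{-2}\sum_{j=1}^q(j-1)z^{2q+1-j}\leq\alpha_1$.

Let $\C\subseteq\Sub_n(\A_{q,T})$ correct one deletion. By Lemma \ref{lem:count}(iii), all but $o(L/n)$ codewords have at least $(\alpha_1-o(1))n$ distinct subsequences arising from type I deletions and at least $(\alpha_2-o(1))n$ arising from type II deletions. Use type II for a codeword of even level and type I for a codeword of odd level. In either case, the codeword has at least $(\alpha_2-o(1))n$ subsequences of odd level in $\Sub_{n-1}(\A_{q,T})$. These sets of subsequences are disjoint for distinct codewords. Lemma \ref{lem:count}(i) and (ii), applied at length $n-1$, now give
\begin{align*}
\bigl(\lvert\C\rvert-o(L/n)\bigr)(\alpha_2-o(1))n\leq(1+o(1))\frac{z^q}{1+z^q}\cdot\frac L\Lambda.
\end{align*}
Substituting the value of $\alpha_2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alt}]
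If $R\leq R_q^*$, then $\gamma\leq q-\gamma$, so $K_{1,1}=K^{\alt}$. Lemma \ref{lem:con} with $m=1$ and Lemma \ref{lem:altup} give the asymptotic size. Lemma \ref{lem:inv} with $N(n,T)=B(n,\A_{q,T})$ gives the synthesis time.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We first show that a reference with nearly the maximum number of subsequences is locally periodic almost everywhere. Call $t\in[q,T]$ a \emph{fault} of $\S=s_1\cdots s_T$ if the symbols $s_{t-q+1},\ldots,s_t$ are not all distinct.

\begin{lemma}\label{lem:stab}
There are constants $c,C>0$, depending only on $q$ and $z$, such that every $\S\in\Sigma_q^T$ with $D$ faults satisfies
\begin{align*}
\lvert\Sub_n(\S)\rvert\leq C\Lambda^nz^{-T}e^{-cD}.
\end{align*}
\end{lemma}

\begin{proof}
For $t\in[0,T]$, let $F_t\triangleq\sum_{h\geq0}\Lambda^{-h}\lvert\Sub_h(s_1\cdots s_t)\rvert$, and set $F_t\triangleq0$ for $t<0$. This sequence is nondecreasing. Sort the nonempty subsequences of $s_1\cdots s_t$ by their last symbol. A symbol whose last occurrence in this prefix is at position $t'$ contributes $\Lambda^{-1}F_{t'-1}$ to $F_t$. Different symbols have different last occurrences, so
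\begin{align}
F_t\leq1+\Lambda^{-1}\sum_{j=1}^qF_{t-j}\qquad(t\in[T]).
\label{eq:rec}
\end{align}
If $t$ is a fault, some symbol is absent from the last $q$ positions. In that case, \eqref{eq:rec} holds with $F_{t-q}$ replaced by $F_{t-q-1}$.

Put $\kappa\triangleq\Lambda/(q-\Lambda)>0$, so that $1+\kappa=q\kappa/\Lambda$, and let $g_t\triangleq z^t(F_t+\kappa)$. Then \eqref{eq:rec} becomes
\begin{align}
g_t\leq\sum_{j=1}^qp_jg_{t-j},
\label{eq:g}
\end{align}
where at a fault the term $p_qg_{t-q}$ may be replaced by $zp_qg_{t-q-1}$. Let $G_t\triangleq\max\{g_{t-q},\ldots,g_t\}$. By \eqref{eq:g}, $G_t$ is nonincreasing on $[0,T]$. Its initial value $G_0$ depends only on $q$ and $z$.

Let $t\leq T-q$ be a fault, and put $\delta\triangleq(1-z)p_q$. Then $g_t\leq(1-\delta)G_{t-1}$. For $h\in[q]$, inequality \eqref{eq:g} gives $g_{t+h}\leq p_1g_{t+h-1}+(1-p_1)G_{t-1}$. By induction, $g_{t+h}\leq(1-\delta p_1^h)G_{t-1}$, and hence
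\begin{align*}
G_{t+q}\leq(1-\delta p_1^q)G_{t-1}.
\end{align*}
We can select at least $(D-q)/(q+1)$ faults in $[q,T-q]$ whose pairwise distances exceed $q$. Applying the last inequality at each of them yields $G_T\leq Ce^{-cD}$. Finally, $\lvert\Sub_n(\S)\rvert\leq\Lambda^nF_T\leq\Lambda^nz^{-T}G_T$.
\end{proof}

\begin{lemma}\label{lem:up}
We have $\max_{\S\in\Sigma_q^T}B(n,\S)\leq(1+o(1))L/(K^-n)$.
\end{lemma}

\begin{proof}
If $\S$ has at least $(\ln n)^2$ faults, then Lemmas \ref{lem:stab} and \ref{lem:count}(i) give $\lvert\Sub_n(\S)\rvert=o(L/n)$. We may therefore assume that it has $D<(\ln n)^2$ faults. All estimates below are uniform over such references.

For $\bm x\in\Sub_n(\S)$, set $e_0=0$ and let $e_i$ be the first position after $e_{i-1}$ at which $\S$ has the symbol $x_i$. Let $\rho_i\in[q]$ be the number of distinct symbols among $s_{e_{i-1}+1},\ldots,s_{e_i}$. Given $e_{i-1}$, the position $e_i$ is the first one at which this count reaches $\rho_i$. Hence $\bm x\mapsto(\rho_1,\ldots,\rho_n)$ is injective. Moreover, $\sum_i\rho_i\leq e_n\leq T$. The same map at any length $h$, together with \eqref{eq:L}, recovers the bound $\lvert\Sub_h(\S)\rvert\leq L_q(h,T)$ of \cite{HR}. By Lemma \ref{lem:count}(iii), all but $o(L/n)$ sequences in $\Sub_n(\S)$ satisfy
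\begin{align}
\sum_{i=1}^n\rho_i\geq\gamma n-n^{2/3},\qquad\lvert\{i:\rho_i=q\}\rvert\leq p_qn+n^{2/3}.
\label{eq:rho}
\end{align}
Let $\C\subseteq\Sub_n(\S)$ correct one deletion, and let $\C'$ be the set of codewords satisfying \eqref{eq:rho}.

We first count subsequences. Call $t\in[T-q]$ \emph{clean} if neither $t+q-1$ nor $t+q$ is a fault. All but at most $2D+q$ positions in $[T]$ are clean. For clean $t$, the symbols $s_{t+1},\ldots,s_{t+q}$ are distinct and $s_{t+q}=s_t$. Thus, if $i\geq2$ and $e_{i-1}$ is clean, then $x_i=x_{i-1}$ exactly when $\rho_i=q$. Each $\bm x\in\C'$ therefore has at least $(1-p_q-o(1))n$ runs, and
\begin{align}
\lvert\C'\rvert(1-p_q-o(1))n\leq L_q(n-1,T)=(1+o(1))L/\Lambda.
\label{eq:down}
\end{align}

We next count supersequences. For each $i$, there are $\rho_i-1$ symbols $a\neq x_i$ that occur in $\S$ strictly between $e_{i-1}$ and $e_i$. Inserting such a symbol immediately before $x_i$ gives a member of $\Sub_{n+1}(\S)$. This sequence first differs from $\bm x$ at position $i$, where it has the symbol $a$. Different pairs $(i,a)$ thus give different supersequences. Distinct codewords share no supersequence of length $n+1$, so
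\begin{align}
\lvert\C'\rvert(\gamma-1-o(1))n\leq L_q(n+1,T)=(1+o(1))\Lambda L.
\label{eq:up}
\end{align}
Since $\Lambda(1-p_q)=\Lambda-z^q$ and $\lvert\C\setminus\C'\rvert=o(L/n)$, the result follows from \eqref{eq:down} and \eqref{eq:up}.
\end{proof}

To estimate $\Delta$, we also need the behavior of the parameters over large alphabets.

\begin{lemma}\label{lem:largeq}
For fixed $R\in(0,1)$ and $q\to\infty$, each of $1/\lambda$, $\gamma$, and $\Lambda$ equals $(1+o(1))q^R/e$.
\end{lemma}

\begin{proof}
Summing the geometric series gives
\begin{align}
\Lambda=\frac{1-z^q}{e^\lambda-1},\qquad\gamma=\frac1{1-z}-\frac{qz^q}{1-z^q}.
\label{eq:closed}
\end{align}
By \eqref{eq:z}, $\Lambda\leq q^R$. If $\lambda\leq1/q$, then $\Lambda\geq q/e$, which is impossible for large $q$. Hence $z^q\leq1/e$ and $e^\lambda-1\geq(1-1/e)q^{-R}$. It follows that $\lambda\geq q^{-R}/2$ for large $q$, so $qz^q\to0$.

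In the other direction, $\lambda\gamma\leq\lambda/(1-z)\leq1+\lambda$ and $\Lambda\leq z/(1-z)$. Equation \eqref{eq:z} then gives $q^R\leq e/(1-z)$, so $\lambda\to0$. Now \eqref{eq:closed} yields $\lambda\Lambda\to1$ and $\lambda\gamma\to1$. A final use of \eqref{eq:z} gives $\lambda q^R\to e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The partition of $\Sigma_q^n$ into $qn$ codes gives $B(n,\A_{q,T})\geq L/(qn)$. Combine this with Lemmas \ref{lem:con} and \ref{lem:up}, and apply Lemma \ref{lem:inv} to $N(n,T)=\max_{\S\in\Sigma_q^T}B(n,\S)$. This proves \eqref{eq:main}.

For part (i), put $a\triangleq\lfloor q/2\rfloor$ and $\eta\triangleq z^a$, and assume $q^2\eta\leq1$. Take $m=q-1$ and $k=q-a$. Then $(q-\gamma)/m\leq1\leq\gamma$, and
\begin{align*}
\sum_{j=a+1}^qjp_j=\eta\sum_{j=1}^{q-a}(j+a)p_j\leq(a+1)\eta\gamma.
\end{align*}
Since $z^k\leq\eta$ and $a+2\leq q$, we obtain $\beta_k\geq(1-\eta)(1-(a+1)\eta)\geq1-q\eta$. Together with $\gamma\leq1/(1-z)$, this gives
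\begin{align*}
K^+\leq\frac{(1+\eta)\gamma}{(1-q\eta)^{q-2}},\qquad
K^-\geq\frac{z(1-z^{q-1})}{1-z}\geq z(1-\eta)\gamma.
\end{align*}
We have $q\eta\leq1/3$, and $-\ln(1-s)\leq3s/2$ for $0\leq s\leq1/3$. Therefore,
\begin{align*}
\ln\frac{K^+}{K^-}\leq\lambda+\frac52\eta+\frac32q(q-2)\eta\leq\lambda+\frac32q^2\eta.
\end{align*}
The assumption also gives $\lambda a\geq2\ln q\geq2$, so $1/\lambda\leq q/4$. Hence $\Delta\leq1+q^3\eta$. For fixed $R$ and $q\to\infty$, Lemma \ref{lem:largeq} gives $q^3\eta=\exp(-(e/2+o(1))q^{1-R})$. Since $e/2>1$, the second assertion of (i) follows.

For part (ii), $R\to0$ implies $z\to0$ and $\lambda\to\infty$. Both $\Lambda$ and $\gamma-1$ equal $z+O(z^2)$, so $K^-\to1$. Also, $\beta_1\to1$ and $1\leq K^+\leq K_{q-1,1}\to1$.

For part (iii), let $q=4$ and $R\leq R_4^*$, and write $P\triangleq1+z+z^2+z^3$. Then
\begin{align*}
K^+\leq K^{\alt}=\frac{(1+z^4)(3+2z+z^2)}P,\qquad
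K^-=\max\Bigl\{z+z^2+z^3,\frac{1+2z+3z^2}{P^2}\Bigr\}.
\end{align*}
Direct expansion gives
\begin{align*}
(1+z+z^2)P-z(1+z^4)(3+2z+z^2)=(1-z)+(z^2-z^7)+2(z^3-z^5)+2(z^4-z^6)>0.
\end{align*}
Thus, $z^2K^+<K^-$, that is, $\Delta<2$. The value $z=1/3$ corresponds to $R=0.6401\ldots$, so $R\leq0.64$ implies $z\leq1/3$. In this range,
\begin{align*}
(1+z^4)(3+2z+z^2)P\leq\frac{82}{81}\cdot\frac{34}9\cdot\frac{40}{27}<6\leq\frac1z+2+3z.
\end{align*}
Hence $zK^+<K^-$, that is, $\Delta<1$.
\end{proof}

\begin{remark}
The single cycle in Theorem \ref{thm:main}(i) has a classical counterpart. A type I deletion removes one element from the $n$-element set $\Cyc(\bm x)$, and binary constant-weight codes of distance four correct exactly this error. The largest such code of length $T$ and weight $n$ has size at least $\binom Tn/T$ \cite{GS} and at most $\binom T{n-1}/n=\binom{T+1}n/(T+1)$ \cite{Joh}. These two bounds also differ by one unit of length.
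\end{remark}

\subsection{Proof of Corollary \ref{cor:sep}}

\begin{proof}
For part (i), Lemma \ref{lem:largeq} shows that $\gamma\leq q/2$ for large $q$, that $K^{\alt}=(1+o(1))q$, and that $K^-=(1+o(1))q^R/e$. Moreover, $\Delta<2$ for large $q$. By Theorems \ref{thm:alt} and \ref{thm:main}, for each such $q$ and all large $n$, the difference $\tau_q^{\alt}(n,M_n)-\tau_q^{\del}(n,M_n)$ lies within $4$ of
\begin{align*}
\frac1\lambda\ln\frac{K^{\alt}}{K^-}=(1+o(1))\frac{1-R}e\,q^R\ln q\qquad(q\to\infty).
\end{align*}

For part (ii), as $R\to0$ we have $K^{\alt}\to q-1\geq2$, while $K^+\to1$. If $q=4$ and $R\leq0.64$, then $z\leq1/3$, so $1<\gamma\leq29/20$ and
\begin{align*}
\beta_2=\frac{(1-z^2)(1+2z)}{1+2z+3z^2+4z^3}\geq\frac89\cdot\frac{45}{58}=\frac{20}{29}.
\end{align*}
It follows that $K_{2,2}/(1+z^4)\leq\frac32\cdot\frac{29}{20}<\frac{51}{20}\leq4-\gamma$. In both cases, $R\leq R_q^*$ and $K^+<K^{\alt}$. The difference $\xi_n(K^{\alt})-\xi_n(K^+)$ is then a positive constant.

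Every tail of the sequence $\xi_n(K^+)$ is dense modulo one. If $\gamma$ is rational, restrict $n$ to multiples of its denominator; the logarithmic term then tends to infinity with increments tending to zero. If $\gamma$ is irrational, a sufficiently long block of consecutive multiples of $\gamma$ is as dense as desired modulo one, while the logarithmic term varies by $o(1)$ over a block of fixed length. Thus, for small $\eps>0$ and infinitely many $n$, an integer lies strictly between $\xi_n(K^+)+\eps$ and $\xi_n(K^{\alt})-\eps$. For all large such $n$, the two theorems give $\tau_q^{\del}(n,M_n)<\tau_q^{\alt}(n,M_n)$.
\end{proof}

\section{Conclusion}\label{sec:con}

For single-deletion correcting codes of size $\lfloor Aq^{Rn}\rfloor$, we determined the constant term of the minimum synthesis time under the alternating reference at all rates up to $R_q^*$. For arbitrary references, we enclosed this term in an explicit interval, whose length is at most $1+e^{-q^{1-R}}$ for fixed $R$ and sufficiently large $q$. We also showed that the alternating reference can cease to be optimal once a deletion must be corrected.

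We have not determined the exact constant for arbitrary references, or for the alternating reference when $R>R_q^*$. For fixed $q$, the interval length $\Delta$ grows without bound as $R\to1$, because $K^+/K^-$ tends to the classical ratio $q/(q-1)$ while $\lambda\to0$. Accordingly, our arguments do not improve the bounds of \cite{LYG} for codes with sublinear redundancy.

\end{document}
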